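\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ams}{\mathrm{AMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp regret bounds for optimizing AMS by logistic loss minimization, with any number of bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to maximize the approximate median significance (AMS) is to fit a score by minimizing logistic loss and then to cut the score at tuned thresholds. For one threshold, Kot{\l}owski bounded the regret in squared AMS by a multiple of the square root of the logistic regret. We raise the exponent from $1/2$ to $2/3$, with the best possible constant and no additional assumption on the distribution. The same inequality holds when the selected events are divided into any number $K$ of bins. We also determine the worst-case dependence on $K$. For bounded signal-to-background ratios and logistic regret $\varepsilon$, the worst-case regret in squared AMS is of order $\varepsilon+\min\{\varepsilon^{2/3},\varepsilon^{4/7}K^{-6/7}\}$. This order is attained by thresholds that do not depend on the score, because every AMS-optimal classifier satisfies a margin condition.
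\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study how much approximate median significance (AMS) is lost when signal is separated from background by an imperfect score. The score $f$ is trained with logistic loss, and AMS enters only afterwards, through the choice of a threshold $\hat\theta$. For the resulting classifier $h_{f,\hat\theta}$, the main theorem of \citet{K14} is
\begin{equation}
\label{eq:old}
R_{\ams}(h_{f,\hat\theta})\le \rho\sqrt{\tfrac12 R_{\log}(f)}.
\end{equation}
Here $R_{\ams}$ is the regret in squared AMS, $R_{\log}$ is the logistic regret, and $\rho$ is the signal-to-background ratio of an optimal classifier $h^*$.\footnote{The last step of the proof in the arXiv version omits a factor $2$ from the derivatives of $\ams^2$, so that argument yields twice the right-hand side of \eqref{eq:old}. Theorem~\ref{thm:main} shows that \eqref{eq:old} is nevertheless true as stated.}

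We show that the square root is not the true rate. Under the same hypotheses,
\begin{equation}
\label{eq:new}
R_{\ams}(h_{f,\hat\theta})\le \Big(\tfrac32\,\ams(h^*)\,\rho\,R_{\log}(f)\Big)^{2/3},
\end{equation}
and neither the exponent nor the constant $3/2$ can be improved.

Many analyses go beyond a single cut. They divide the selected events into $K$ bins according to the score, and add the significances of the bins in quadrature. We work in this setting throughout, with binary classification as the case $K=1$. Inequality \eqref{eq:new} holds for every $K$, where $\rho$ is the largest ratio among the bins of $h^*$. For large $K$ it is only one of three regimes. As the logistic regret grows past $K^{-9}$ and then past $K^{-2}$, the worst-case exponent changes from $2/3$ to $4/7$ and then to $1$. We give matching upper and lower bounds in all three.

The gain over the square root comes from the curvature of $\ams^2$. A square-root loss requires a large mass of events close to an optimal threshold. But moving such a mass across the threshold costs almost nothing to first order, and gains to second order, since $\ams^2$ is convex. The threshold would then not be optimal.

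\paragraph{Related work.}
\citet{KD17} proved analogues of \eqref{eq:old} for linear-fractional metrics and strongly proper losses. \citet{N15} bounded the regret of multiclass metrics through the $L_1$ error of probability estimates, which also leads to a square root of the logistic regret. For ordinary discrete losses, the square root is unavoidable with smooth, locally strongly convex surrogates \citep{FW21}. Better exponents are known when a margin condition is \emph{assumed}: see \citet{BJM06} and \citet{AT07} for classification error, and \citet{Y18} for non-decomposable metrics. The passage from a margin condition to a better exponent in Section~\ref{sec:fixed} follows the idea of these works. Here, however, the condition is proved rather than assumed. We know of no earlier bound for AMS with exponent above $1/2$ for general distributions, and of no earlier surrogate regret bound for binned AMS.

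We use the variational form of AMS exploited by \citet{MB14}, and the representation of a proper loss as a mixture of cost-sensitive losses \citep{S89,RW11}. Algorithms for choosing bins are given by \citet{MS19}, who point out the connection with $k$-means, and by \citet{E26}. The underlying problem is Bregman quantization \citep{B05}. Our first margin estimate is a population counterpart of an observation of \citet{TV10}: $k$-means partitions that are stable under single-point moves keep the data away from the cell boundaries. In the statistical theory of quantization, margin conditions appear as hypotheses \citep{L15}. Our second margin estimate uses the fact that one of $K$ levels can be removed at cost $O(K^{-3})$, which is familiar from channel quantization \citep{KT19}.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:main} states the results. The upper bounds are proved in Sections~\ref{sec:tuned} and~\ref{sec:fixed}, and their optimality in Section~\ref{sec:lower}. Section~\ref{sec:general} treats other comparators, regularized AMS and other losses.

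\section{Problem Setting}
\label{sec:setting}

\paragraph{Classifier with $K$ bins.}
An event is a random pair $(x,y)\in X\times\{-1,1\}$, where $y=1$ means signal. We assume $\Pr(y=1)>0$ and write $\eta(x)=\Pr(y=1\mid x)$. All functions are measurable. Fix $K\ge1$. A \emph{classifier} is a map $h\colon X\to\{0,1,\dots,K\}$, where the value $0$ means that the event is rejected. The signal and background in bin $j$ are
\[
s_j(h)=\Pr(h(x)=j,\ y=1),\qquad b_j(h)=\Pr(h(x)=j,\ y=-1).
\]

\paragraph{AMS and regret.}
The squared significance \citep{C11} is
\[
\ams^2(h)=2\sum_{j=1}^K\Big((s_j+b_j)\log\Big(1+\frac{s_j}{b_j}\Big)-s_j\Big).
\]
A bin of probability zero contributes $0$, and a bin with $b_j=0<s_j$ contributes $+\infty$. As is implicit in \eqref{eq:old}, we assume that $\ams^2$ has a maximizer $h^*$ with finite value. Put
\[
Z=\ams(h^*),\qquad R_{\ams}(h)=Z^2-\ams^2(h).
\]
Rejecting bins without signal and merging bins with equal ratios $s_j/b_j$ does not change AMS. We may therefore suppose that $h^*$ uses the bins $1,\dots,k$, where $1\le k\le K$, and that their ratios satisfy $0=\rho_0<\rho_1<\dots<\rho_k$. Define
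\[
m_j=\Pr(h^*(x)=j),\qquad u_j^*=\log(1+\rho_j),\qquad \rho=\rho_k,\qquad L=\log(1+\rho).
\]
With $\Phi(v)=e^v-1-v$, we have
\begin{equation}
\label{eq:Z}
Z^2=2\sum_{j=1}^k m_j\Phi(-u_j^*)\le2\Phi(-L)\le\min\{L^2,\ \rho/2\}.
\end{equation}
The bound $\rho/2$ follows from $\Phi(-L)=\int_0^\rho r(1+r)^{-2}\,dr$.

\paragraph{Logistic loss and logistic regret.}
For a score $f\colon X\to\mathbb R$, let
\[
R_{\log}(f)=\E\log(1+e^{-yf(x)})-\inf_{f'}\E\log(1+e^{-yf'(x)}).
\]
It is convenient to use the background probability $z=1-\eta(x)$ and its estimate $z_f=(1+e^{f(x)})^{-1}$. Then $R_{\log}(f)=\E\,\mathrm{KL}(z\|z_f)$, where $\mathrm{KL}$ is the binary Kullback--Leibler divergence. We abbreviate $R_{\log}(f)$ to $R$, and assume that it is finite.

\section{Main Result}
\label{sec:main}

Thresholds $\theta\in[-\infty,\infty]^K$ turn a score $f$ into the classifier
\[
h_{f,\theta}(x)=\#\{j: f(x)\ge\theta_j\}.
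\]
The main theorem rests on two lemmas. The first shows that a search along one curve of threshold vectors is enough for \eqref{eq:new}.

\begin{lemma}
\label{lem:tuned}
There are threshold vectors $\theta(\kappa)$, $0<\kappa<2$, such that for every $f$,
\[
\inf_\kappa R_{\ams}(h_{f,\theta(\kappa)})\le\min\Big\{\big(\tfrac32Z\rho R\big)^{2/3},\ Z\sqrt{\rho R}\Big\}.
\]
\end{lemma}

The second uses one threshold vector for all scores, and captures the dependence on $K$.

\begin{lemma}
\label{lem:fixed}
The vector $\theta^*=\theta(1)$ satisfies, for every $f$,
\[
R_{\ams}(h_{f,\theta^*})\le\min\Big\{16\,(Z\rho R)^{2/3},\ 50\rho R+16\,(L/K)^{6/7}(\rho R)^{4/7}\Big\}.
\]
\end{lemma}

The proofs are given in Sections~\ref{sec:tuned} and~\ref{sec:fixed}. Let $\hat\theta$ maximize $\ams(h_{f,\theta})$. If the maximum is not attained, $R_{\ams}(h_{f,\hat\theta})$ stands for $\inf_\theta R_{\ams}(h_{f,\theta})$.

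\begin{theorem}
\label{thm:main}
For every $K\ge1$ and every score $f$ with logistic regret $R$,
\[
R_{\ams}(h_{f,\hat\theta})\le\min\Big\{\big(\tfrac32Z\rho R\big)^{2/3},\ \ Z\sqrt{\rho R},\ \ 50\rho R+16\,(L/K)^{6/7}(\rho R)^{4/7}\Big\}.
\]
\end{theorem}
\begin{proof}
All the vectors in Lemmas~\ref{lem:tuned} and~\ref{lem:fixed} are candidates for $\hat\theta$.
\end{proof}

By \eqref{eq:Z}, the second term is at most $\rho\sqrt{R/2}$. Hence Theorem~\ref{thm:main} implies \eqref{eq:old} for all values of $R$, and improves it by a factor of order $R^{1/6}$ as $R\to0$. The next theorem shows that the new bound is optimal.

\begin{theorem}
\label{thm:lower}
\textup{(a)} The constant $3/2$ in Theorem~\ref{thm:main} cannot be decreased, even for $K=1$.

\textup{(b)} Let $K\ge1$ and $\bar\rho,\varepsilon\in(0,1]$. Let $W$ be the supremum of $R_{\ams}(h_{f,\hat\theta})$ over all distributions with $\rho\le\bar\rho$ and all scores with $R_{\log}(f)\le\bar\rho\varepsilon$. Then, up to absolute constant factors,
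\[
W\asymp\bar\rho^{\,2}\cdot
\begin{cases}
\varepsilon^{2/3}&\text{if }\varepsilon\le K^{-9},\\
\varepsilon^{4/7}K^{-6/7}&\text{if }K^{-9}<\varepsilon\le K^{-2},\\
\varepsilon&\text{if }K^{-2}<\varepsilon.
\end{cases}
\]
The lower bound holds for all classifiers that depend on $x$ only through $f(x)$.
\end{theorem}

Part (b) covers the case in which background dominates every optimal bin. For any fixed $\bar\rho>1$ the same rates follow, with constants depending on $\bar\rho$; we do not determine that dependence. Like \eqref{eq:old}, our theorems concern thresholds tuned on the distribution itself. Tuning them on a validation sample adds an estimation error, which we do not study.

\section{Proof of Lemma~\ref{lem:tuned}}
\label{sec:tuned}

We first bound the AMS regret by cost-sensitive regrets, one for each threshold. The logistic regret is the integral of the cost-sensitive regret over all thresholds. We then move the thresholds along a curve on which the attainable AMS falls only quadratically, and average along this curve.

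\paragraph{Bounding AMS regret by cost-sensitive regrets.}
Define the \emph{gain} of an event at \emph{level} $u$ by
\[
g(u,z)=u-z(e^u-1).
\]
A bin with signal $s$, background $b>0$ and mass $m=s+b$ has total gain $mu-b(e^u-1)$. This is largest at $u=\log(1+s/b)$, where it equals half the contribution of the bin to $\ams^2$. Adding $v$ to this level lowers the total gain by exactly $m\Phi(v)$. In particular, for any classifier $h$ and any levels $u_0=0,u_1,\dots,u_K$,
\begin{equation}
\label{eq:dual}
\E\,g(u_{h(x)},z)\le\tfrac12\ams^2(h)\le\tfrac12Z^2,
\end{equation}
with equality throughout for $h^*$ and the levels $u^*_j$.

For $0\le u<u'$,
\[
g(u',z)-g(u,z)=(e^{u'}-e^u)\big(\tau(u,u')-z\big),\qquad \tau(u,u')=\frac{u'-u}{e^{u'}-e^u}\in(e^{-u'},e^{-u}).
\]
Given a set $U=\{0=u_0<\dots<u_n\}$, the numbers $\tau_j=\tau(u_{j-1},u_j)$ decrease in $j$. Therefore
\[
J(U):=\E\max_{u\in U}g(u,z)=\sum_{j=1}^n(e^{u_j}-e^{u_{j-1}})\,\E(\tau_j-z)_+.
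\]
Say that $\tau\in(0,1)$ \emph{separates} $z$ and $z_f$ if exactly one of them is at most $\tau$. The cost-sensitive regret at $\tau$ is
\[
G(\tau)=\E\big[(\tau-z)_+-(\tau-z)\one[z_f\le\tau]\big]=\E\big[|\tau-z|\,\one[\tau\text{ separates }z\text{ and }z_f]\big].
\]
For $n\le K$, let $\theta_U$ consist of the thresholds $\theta_j=\log\frac{1-\tau_j}{\tau_j}$, padded with $+\infty$. Since $f\ge\theta_j$ if and only if $z_f\le\tau_j$, the first inequality of \eqref{eq:dual} gives
\begin{equation}
\label{eq:key}
\tfrac12\ams^2(h_{f,\theta_U})\ge J(U)-\sum_{j=1}^n(e^{u_j}-e^{u_{j-1}})\,G(\tau_j).
\end{equation}
Finally, $\mathrm{KL}(z\|z_f)=\int_z^{z_f}\frac{\tau-z}{\tau(1-\tau)}\,d\tau$, so by Tonelli's theorem
\begin{equation}
\label{eq:mixture}
R=\int_0^1\frac{G(\tau)}{\tau(1-\tau)}\,d\tau=\int_{-\infty}^{\infty}G\Big(\frac1{1+e^\theta}\Big)\,d\theta.
\end{equation}

\paragraph{A curve of levels.}
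For $0\le j\le k$, put
\[
a_j=e^{u_j^*/2}-1,\qquad u_j(\kappa)=2\log(1+\kappa a_j).
\]
Let $U(\kappa)$ be the set of these levels, let $\tau_j(\kappa)=\tau(u_{j-1}(\kappa),u_j(\kappa))$, and let $\theta(\kappa)=\theta_{U(\kappa)}$. Note that $u_j(1)=u_j^*$.

Write $t=\kappa-1$ and $p=a_j/(1+a_j)$. Then $u_j(\kappa)-u_j^*=2\log(1+tp)$, and
\[
\Phi\big(u_j(\kappa)-u_j^*\big)=t^2p^2\Big(1+2\int_0^1\frac{r\,dr}{1+tpr}\Big).
\]
The last factor decreases in $t$. Comparing with $t=-1$, the whole expression is at most $t^2\Phi(-u_j^*)$. We bound $J(U(\kappa))$ from below by assigning events to levels according to $h^*$. By \eqref{eq:Z}, this gives
\begin{equation}
\label{eq:cost}
J(U(\kappa))\ge\tfrac12Z^2-\sum_{j=1}^km_j\Phi\big(u_j(\kappa)-u_j^*\big)\ge\tfrac12Z^2\big(1-(\kappa-1)^2\big).
\end{equation}

\paragraph{The speed of the thresholds.}
Fix $j\in\{1,\dots,k\}$, and put $Y_0=1+\kappa a_{j-1}$, $Y_1=1+\kappa a_j$ and $v=\frac12\log(Y_1/Y_0)$. Define the following functions of $\kappa$:
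\[
A=\frac{Y_0+Y_1}2,\qquad \Lambda=\frac{Y_1-Y_0}{2v},\qquad P=1-\frac{Y_0^{-1}-Y_1^{-1}}{2v}.
\]
As $\Lambda$ is the logarithmic mean of $Y_0$ and $Y_1$, we have $1\le\Lambda\le A$. The number $P$ is the average of the nonnegative concave function $1-e^{-r}$ over $[\log Y_0,\log Y_1]$, so
\begin{equation}
\label{eq:P}
2P\ge1-Y_1^{-1}\ge\max\{Y_0^{-1}-Y_1^{-1},\ 1-A^{-1}\}.
\end{equation}
We have $e^{\theta_j}=A\Lambda-1$, and differentiation gives $\kappa A'=A-1$ and $\kappa\Lambda'=\Lambda P$. Hence
\[
\kappa\theta_j'-1=\frac{(A-1)\Lambda P-C}{A\Lambda-1},\qquad C:=\Lambda(1-P)-1=\frac{\sinh^2v}{v^2}-1.
\]
The inequality $\sinh v\le ve^{v^2/6}$ implies $1-v^2/\sinh^2v\le v^2/3$. Using also \eqref{eq:P} and $Y_1-Y_0\le2(A-1)$, we get
\[
C\le\frac{\sinh^2v}3=\frac{(Y_1-Y_0)(Y_0^{-1}-Y_1^{-1})}{12}\le\frac{(A-1)P}3.
\]
Moreover, $0<A\Lambda-1\le(A-1)(\Lambda+1)$. Therefore
\begin{equation}
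\label{eq:speed}
\kappa\theta_j'(\kappa)\ge1+P\,\frac{\Lambda-1/3}{\Lambda+1}\ge1+\frac P3\ge1+\frac16\Big(1-\frac1{A(\kappa)}\Big).
\end{equation}

The coefficient of $G(\tau_j(\kappa))$ in \eqref{eq:key} is
\[
Y_1^2-Y_0^2=(\rho_j-\rho_{j-1})\,\kappa\,\frac{A(\kappa)}{A(1)},\qquad\text{where}\quad\frac{A(\kappa)}{A(1)}=1+(\kappa-1)\Big(1-\frac1{A(1)}\Big).
\]
For $\kappa\le1$ the ratio $A(\kappa)/A(1)$ is at most $1\le\kappa\theta_j'$. For $1\le\kappa\le7/6$ it is at most $\kappa\theta_j'$ by \eqref{eq:speed}, because $A$ is increasing. For $\kappa>7/6$ it is at most $\kappa\le\kappa^2\theta_j'$. Define $\pi(\kappa)=\kappa^{-2}$ for $\kappa\le7/6$ and $\pi(\kappa)=\kappa^{-3}$ otherwise. We have shown that
\begin{equation}
\label{eq:weight}
\pi(\kappa)\big(e^{u_j(\kappa)}-e^{u_{j-1}(\kappa)}\big)\le(\rho_j-\rho_{j-1})\,\theta_j'(\kappa).
\end{equation}

\paragraph{Finishing the proof.}
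Write the infimum in the lemma as $Z^2d^2$, with $d\in[0,1]$. By \eqref{eq:key}, \eqref{eq:cost} and \eqref{eq:weight}, for every $\kappa\in(0,2)$,
\[
\tfrac12Z^2\big(d^2-(\kappa-1)^2\big)\pi(\kappa)\le\sum_{j=1}^k(\rho_j-\rho_{j-1})\,G(\tau_j(\kappa))\,\theta_j'(\kappa).
\]
Integrate over $(1-d,1+d)$. Each $\theta_j$ is increasing, so \eqref{eq:mixture} bounds the integral of $G(\tau_j)\theta_j'$ by $R$. The coefficients $\rho_j-\rho_{j-1}$ sum to $\rho$. Thus
\begin{equation}
\label{eq:integrated}
\rho R\ge\frac{Z^2}2\int_0^d(d^2-t^2)\big(\pi(1-t)+\pi(1+t)\big)\,dt.
\end{equation}
We claim that $\pi(1-t)+\pi(1+t)\ge2$. For $t\le1/6$ this follows from the convexity of $\kappa^{-2}$. For $t>1/6$ it holds because the convex function $(1-t)^{-2}+(1+t)^{-3}$ equals $2$ at $t=0$ and exceeds $2$ at $t=1/6$. So $\rho R\ge\frac23Z^2d^3$, which is the first bound.

For the second bound, drop $\pi(1+t)$ from \eqref{eq:integrated}, integrate by parts, and use $t(1-t)\le1/4$:
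\[
\rho R\ge Z^2\int_0^d\frac{t^2}{1-t}\,dt\ge Z^2d^4.
\]
This says that $Z^2d^2\le Z\sqrt{\rho R}$. \qed

\section{Proof of Lemma~\ref{lem:fixed}}
\label{sec:fixed}

We derive two margin estimates from the optimality of $h^*$. One comes from moving a level slightly, and the other from inserting a level and deleting another. We then use them to bound the cost-sensitive regrets in \eqref{eq:key}.

Let $U^*=U(1)$ and $\tau_j=\tau_j(1)$. By \eqref{eq:dual}, $J(U)\le Z^2/2$ whenever $U$ has at most $K$ nonzero levels. It follows that $J(U^*)=Z^2/2$, and that $h^*$ almost surely assigns an event to a level of largest gain in $U^*$. For $1\le j\le k$ define
\[
\gamma=u_j^*-u_{j-1}^*,\quad\sigma=1-e^{-\gamma},\quad T=\frac\gamma\sigma=e^{u_j^*}\tau_j,\quad w=e^{u_j^*}z,\quad\xi=\frac{|w-T|}\gamma.
\]
We attach the index $j$ to these symbols only when summing. In this notation, $g(u_j^*,z)-g(u_{j-1}^*,z)=\sigma(T-w)$. The mass near the $j$th threshold is measured by
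\[
M_j(t)=\sigma\gamma\,\E(t-\xi)_+.
\]

With $v=\gamma/2$ we have $T=v+v\coth v=ve^v/\sinh v$, and so
\[
1+\gamma/2\le T\le e^{\gamma/2}\le e^\gamma-\gamma/2.
\]
If $\xi<1/2$, then $1<w<e^\gamma$, so the strictly concave function $g(\cdot,z)$ peaks between $u_{j-1}^*$ and $u_j^*$. Almost surely on $\{\xi<1/2\}$, therefore, either $h^*=j$ and $w\le T$, or $h^*=j-1$ and $w\ge T$. We also need the function $D(\gamma)=T-1-\log T$, which satisfies
\begin{equation}
\label{eq:D}
\frac{\sigma\gamma}8\le\frac{(T-1)^2}{2T}\le D(\gamma)=(v\coth v-1)+\log\frac{\sinh v}v\le\frac{v^2}3+\frac{v^2}6=\frac{\gamma^2}8.
\end{equation}
Throughout this section, $0<t\le1/10$.

\paragraph{Moving a level.}
Put $\beta=3\sigma t$. First add $\log(1+\beta)$ to $u_j^*$, keeping the assignment $h^*$. The expected gain falls by $m_j\Phi(\log(1+\beta))$, and the gain of an event at level $j$ changes by $\log(1+\beta)-\beta w\le-\beta(w-1)$. Now transfer the events of bin $j$ with $\xi<t$ to bin $j-1$. They satisfy $w-1\ge\gamma/3$, so the transfer raises the gain of each by at least
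\[
\beta(w-1)-\sigma\gamma\xi\ge\sigma\gamma(t-\xi).
\]
By \eqref{eq:dual}, the expected gain cannot end above its initial value. Hence
\[
\sigma\gamma\,\E\big[(t-\xi)_+\one[h^*=j]\big]\le m_j\Phi(\log(1+\beta)).
\]

Next add $\log(1-\beta)$ to $u_j^*$ instead. Comparison of power series gives $\sigma/(1-\sigma/2)\le-\log(1-\sigma)=\gamma$, so $\beta/(1-\beta)\le0.3\gamma$. For $w\ge T$, the gain at level $j$ thus changes by
\[
\log(1-\beta)+\beta w\ge\beta(w-1)-\frac{\beta^2}{2(1-\beta)}\ge\frac{\beta\gamma}3=\sigma\gamma t.
\]
Transferring the events of bin $j-1$ with $\xi<t$ to bin $j$ gives, as before,
\[
\sigma\gamma\,\E\big[(t-\xi)_+\one[h^*=j-1]\big]\le m_j\Phi(\log(1-\beta)).
\]
We add the two inequalities and use $\beta\le0.3$:
\begin{equation}
\label{eq:margin1}
M_j(t)\le-m_j\log(1-\beta^2)\le10\,m_j\sigma^2t^2.
\end{equation}
In particular $\Pr(|z-\tau_j|\le\delta)=O(\delta)$, which is the usual margin condition with exponent one.

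\paragraph{Exchanging a level.}
Insert the level $u^\circ=-\log\tau_j$ into $U^*$, and call the enlarged set $V$. The differences $g(u^\circ,z)-g(u_j^*,z)$ and $g(u^\circ,z)-g(u_{j-1}^*,z)$ are affine in $w$, and both equal $D(\gamma)$ at $w=T$. Their slopes are $1-1/T$ and $1-1/T-\sigma$, which lie in $[-\sigma,\sigma]$. By \eqref{eq:D}, both differences are at least $\sigma\gamma(1/8-\xi)$. Consequently
\[
J(V)\ge\tfrac12Z^2+M_j(1/8).
\]
If $k<K$, this forces $M_j(1/8)=0$.

If $k=K$, write $V=\{0=v_0<\dots<v_{K+1}=L\}$. For $1\le i\le K$, let $\Gamma_i=v_{i+1}-v_{i-1}$, and let $\mu_i$ be the probability that $v_i$ is the unique level of largest gain in $V$. Deleting $v_i$ lowers the largest gain only on this event, and by at most
\[
\min\{g(v_i,z)-g(v_{i-1},z),\ g(v_i,z)-g(v_{i+1},z)\}.
\]
The first entry decreases in $z$, the second increases, and they agree at $\tau=\tau(v_{i-1},v_{i+1})$. So the minimum is at most
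\[
\max_ug(u,\tau)-g(v_{i+1},\tau)=D(\Gamma_i)\le\Gamma_i^2/8.
\]
Since $J(V\setminus\{v_i\})\le Z^2/2$, we obtain $M_j(1/8)\le\mu_i\Gamma_i^2/8$ for every $i$. Now $\sum_i\mu_i\le1$ and $\sum_i\Gamma_i\le2L$, so H\"older's inequality gives $\sum_{i=1}^K(\mu_i\Gamma_i^2)^{1/3}\le(2L)^{2/3}$. Choosing the smallest term, we find $M_j(1/8)\le L^2/(2K^3)$.

The function $M_j$ is convex and vanishes at $0$. In both cases, then,
\begin{equation}
\label{eq:margin2}
M_j(t)\le4L^2t/K^3.
\end{equation}

\paragraph{Bounding cost-sensitive regret by logistic regret.}
Let $R_j$ be the part of the first integral in \eqref{eq:mixture} over the interval $(e^{-u_j^*},e^{-u_{j-1}^*})$. These intervals are disjoint, so $\sum_jR_j\le R$. Let $S$ be the event that $\tau_j$ separates $z$ and $z_f$. On $S$, every $\tau$ strictly between $\tau_j$ and $z$ separates them too. Consider the points
\[
\tau=e^{-u_j^*}(T\pm\gamma r),\qquad 0<r<\min\{\xi,t\},
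\]
with the sign of $w-T$. They lie in the interval defining $R_j$, and satisfy
\[
|\tau-z|=e^{-u_j^*}\gamma(\xi-r),\qquad\tau\le1.1\,e^{-u_j^*}\gamma/\sigma,\qquad1-\tau\le1-e^{-u_j^*}\le e^{-u_j^*}\rho.
\]
Integrating over these points only gives
\[
R_j\ge\frac{\sigma\gamma}{1.1\,\rho}\,\E\Big[\one_S\int_0^t(\xi-r)_+\,dr\Big].
\]
Every $\xi\ge0$ satisfies $\xi\le(t-\xi)_++\frac2t\int_0^t(\xi-r)_+\,dr$. Indeed, the right side exceeds the left by $(t-\xi)^2/t$ if $\xi\le t$, and by $\xi-t$ otherwise. Hence
\begin{equation}
\label{eq:transfer}
(e^{u_j^*}-e^{u_{j-1}^*})\,G(\tau_j)=\sigma\gamma\,\E[\xi\one_S]\le M_j(t)+\frac{2.2\,\rho R_j}t.
\end{equation}

\paragraph{Finishing the proof.}
We have $\sigma_j^2\le(1-e^{-u_j^*})^2\le2\Phi(-u_j^*)$. Thus \eqref{eq:Z} and \eqref{eq:margin1} give $\sum_jM_j(t)\le10Z^2t^2$. Alternatively, take the geometric mean of \eqref{eq:margin1} and \eqref{eq:margin2} with weights $1/3$ and $2/3$. Since $\sigma_j\le\gamma_j$ and $\sum_j\gamma_j=L$, H\"older's inequality gives
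\[
\sum_jM_j(t)\le160^{1/3}\,\frac{L^{4/3}t^{4/3}}{K^2}\sum_jm_j^{1/3}\gamma_j^{2/3}\le5.5\,\frac{L^2}{K^2}\,t^{4/3}.
\]
Combining these estimates with \eqref{eq:transfer} and with \eqref{eq:key} for $U=U^*$, we get
\[
R_{\ams}(h_{f,\theta^*})\le\min\Big\{20Z^2t^2,\ 11\frac{L^2}{K^2}t^{4/3}\Big\}+\frac{5\rho R}t,\qquad0<t\le\frac1{10}.
\]
If $R=0$, let $t\to0$. Otherwise put $q=(\rho R/Z^2)^{1/3}$. If $q\le1/4$, the choice $t=0.4q$ gives the bound $16Z^2q^2=16(Z\rho R)^{2/3}$. If $q>1/4$, the same bound holds because the regret is at most $Z^2$. The choice $t=\min\{1/10,\ (\rho RK^2/L^2)^{3/7}\}$ gives the second bound of the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\paragraph{The constant $3/2$.}
We construct a score for which all nonempty cuts are, in the limit, equally good. Let $K=1$ and $0<d<1$, and put
\[
b_-=\frac{1-d}{1+d},\qquad b_+=\frac{1+d}{1-d},\qquad r_\pm=\frac{1\pm d}2.
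\]
Let $X=[0,b_+]\times[0,1]$, with first coordinate $b$. For $b<b_-$, set $r(x)=\bar r(b)=1+d$. For $b\ge b_-$, set $\bar r(b)=\frac12\sqrt{(1-d^2)/b}$, which decreases from $r_+$ to $r_-$. On this part of $X$, let $r(x)$ take the two values $r_\pm$, with average $\bar r(b)$ over the second coordinate. For $\lambda>0$ and a normalizing constant $\nu$, define
\[
\Pr(dx,\,y=-1)=\nu\,dx,\qquad\Pr(dx,\,y=1)=\nu\lambda r(x)\,dx,\qquad f(x)=\log(\lambda\bar r(b)).
\]

As $\lambda\to0$, the quantity $\ams^2/(\nu\lambda^2)$ for a selected set $H$ tends to $(\int_Hr)^2/|H|$, uniformly in $H$. Up to null sets, every nonempty cut on $f$ selects $[0,b]\times[0,1]$ for some $b\in[b_-,b_+]$. There $\int_Hr=\sqrt{(1-d^2)b}$, so the limit is $1-d^2$.

Given a level $u$, the expected gain is maximized by selecting a superlevel set of $\eta$. Hence one of the three nonempty superlevel sets of $r$ is optimal. Two of them are cuts on $f$. The third is $H^*=\{r\ge r_+\}$. From $\int_{b_-}^{b_+}\bar r=2d$ we find $|\{r=r_+\}|=1-b_-$, so that $|H^*|=\int_{H^*}r=1$. Thus $H^*$ is optimal for small $\lambda$, and
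\[
\rho=\lambda,\qquad Z^2\sim\nu\lambda^2,\qquad R_{\ams}(h_{f,\hat\theta})\sim\nu\lambda^2d^2,\qquad R\sim\nu\lambda I(d),
\]
where $I(d)=\int_X\big(r\log(r/\bar r)-r+\bar r\big)\,dx$.

The integrand vanishes for $b<b_-$. Elsewhere it is $(1+O(d))(r-\bar r)^2$ as $d\to0$, and $|db/d\bar r|=4+O(d)$. Therefore
\[
I(d)=(4+O(d))\int_{r_-}^{r_+}(r_+-q)(q-r_-)\,dq=\big(\tfrac23+O(d)\big)d^3.
\]
Letting $\lambda\to0$ and then $d\to0$ gives $R_{\ams}(h_{f,\hat\theta})^{3/2}/(Z\rho R)\to3/2$. This proves (a).

\paragraph{AMS as a quantization error.}
The upper bounds in (b) follow from Theorem~\ref{thm:main} and $Z\le L\le\bar\rho$. For the lower bounds we use finite spaces on which $\eta\le\ell:=\bar\rho/2$. On such a space $h^*$ exists and $\rho\le\bar\rho$. Let
\[
\psi(\eta)=-\log(1-\eta)-\eta,\qquad B(\eta,q)=\psi(\eta)-\psi(q)-\psi'(q)(\eta-q).
\]
On $[0,1/2]$ we have $1\le\psi''\le4$, and hence
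\begin{equation}
\label{eq:bregman}
\tfrac12(\eta-q)^2\le B(\eta,q)\le2(\eta-q)^2.
\end{equation}
For $q=1-e^{-u}$ one has $g(u,1-\eta)=\psi(\eta)-B(\eta,q)$. Consequently
\begin{equation}
\label{eq:quant}
\tfrac12\ams^2(h)=\E\psi(\eta)-\min_{q_0=0,\ q_1,\dots,q_K\in[0,\ell]}\E B(\eta,q_{h(x)}).
\end{equation}

\paragraph{A family of distributions.}
Fix an integer $1\le N\le\max\{1,K/2\}$ and a number $0<t\le(N/K)^3$. Put
\[
\omega=\frac\ell{2K},\qquad\gamma=\frac\ell{2N},\qquad\alpha=\frac{t\gamma}3,\qquad p=\frac{10^{-4}\,t}N.
\]
Take points $0=a_0<a_1<\dots<a_K\le\ell$ whose first $K-N$ gaps have length $\omega$ and whose last $N$ gaps have length $\gamma$. Call the last $N$ gaps \emph{wide}. In each wide gap choose $c_j\in(a_{j-1},a_j)$ with
\[
B(c_j,a_{j-1})=B(c_j,a_j)=:D_j.
\]
By \eqref{eq:bregman}, $c_j$ lies in the middle third of the gap, and $D_j\le\gamma^2/2$. Also $c_j\ge\ell/6$: for $K=1$ this is $c_1\ge\gamma/3$, and for $K\ge2$ we have $a_{K-N}\ge\ell/4$.

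Each wide gap carries two \emph{light} atoms, each of mass $p$, with $\eta=c_j\pm\alpha$. For $1\le j\le K$ there is a \emph{heavy} atom with $\eta=a_j$ and mass $\mu_j$. We require $\mu_j\ge1/(4K)$, and also $\mu_j\ge1/(8N)$ if $j\ge K-N$. These requirements use total mass less than $1$, and we add the rest to $\mu_K$.

Let $f$ be the exact log-odds on the heavy atoms, and the log-odds of $c_j$ on both light atoms of gap $j$. Since $\mathrm{KL}(\eta\|c)\le(\eta-c)^2/(c(1-c))$,
\begin{equation}
\label{eq:lowR}
R_{\log}(f)\le2Np\,\frac{12\alpha^2}\ell\le\frac{\bar\rho\,t^3}{N^2}.
\end{equation}

\paragraph{Bounding the regret from below.}
Let $h$ depend on $x$ only through $f(x)$. Let $\mathcal C=\{q_0,\dots,q_K\}$ attain the minimum in \eqref{eq:quant} for $h$, and write $B(\eta,\mathcal C)=\min_{q\in\mathcal C}B(\eta,q)$. With $\Delta_j=\psi(c_j+\alpha)+\psi(c_j-\alpha)-2\psi(c_j)$, we have
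\begin{align*}
B(c_j-\alpha,q)+B(c_j+\alpha,q)&=2B(c_j,q)+\Delta_j,\\
B(c_j-\alpha,a_{j-1})+B(c_j+\alpha,a_j)&=2D_j+\Delta_j-\alpha\big(\psi'(a_j)-\psi'(a_{j-1})\big).
\end{align*}
The first identity applies to $h$, which keeps each light pair together. The second applies to the classifier that puts the heavy atom $a_j$ in bin $j$ and splits each light pair between the adjacent bins. Since $\psi''\ge1$, comparing the two classifiers by \eqref{eq:quant} gives
\begin{equation}
\label{eq:Q}
\tfrac12R_{\ams}(h)\ge Np\alpha\gamma+Q,\qquad Q=\sum_{j=1}^K\mu_jB(a_j,\mathcal C)+2p\sum_{j\text{ wide}}\big(B(c_j,\mathcal C)-D_j\big).
\end{equation}

To bound $Q$, let $e_j$ be the distance from $a_j$ to $\mathcal C$, so that $e_0=0$. Call $a_j$ \emph{covered} if $e_j<\omega/3$, and let $n$ be the number of uncovered points. Match each covered point to a nearest element of $\mathcal C$. These elements are distinct, so at most $n$ elements of $\mathcal C$ are unmatched. Call a wide gap \emph{bad} if it has an uncovered endpoint or has an unmatched element in its interior.

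There are at most $3n$ bad gaps, and each contributes at least $-p\gamma^2$ to $Q$. Each uncovered point contributes at least $\omega^2/(72K)$. The condition $t\le(N/K)^3$ gives $3p\gamma^2\le3\cdot10^{-4}\omega^2/K$. So the bad gaps and uncovered points together contribute a nonnegative amount.

In any other wide gap, the interval $(a_{j-1}+e_{j-1},\,a_j-e_j)$ contains $c_j$ and no element of $\mathcal C$. We have $\partial_qB(c_j,q)=\psi''(q)(q-c_j)$. Thus $B(c_j,\cdot)$ increases away from $c_j$ and is $3\gamma$-Lipschitz on the gap, which gives
\[
B(c_j,\mathcal C)\ge D_j-3\gamma(e_{j-1}+e_j).
\]
Charge this deficit to the two endpoints. Each endpoint is charged by at most two gaps. Together with its own term in $Q$, it contributes at least
\[
\frac{e_j^2}{16N}-12p\gamma e_j\ge-576Np^2\gamma^2.
\]
There are at most $2N$ such endpoints, and the remaining terms of $Q$ are nonnegative. Hence $Q\ge-1152N^2p^2\gamma^2$. As $1152Np\le t/6$, inequality \eqref{eq:Q} yields
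\begin{equation}
\label{eq:lowA}
R_{\ams}(h)\ge\frac{Np\,t\gamma^2}3=\frac{10^{-4}}{48}\cdot\frac{\bar\rho^{\,2}t^2}{N^2}.
\end{equation}

\paragraph{Finishing the proof.}
If $\varepsilon\le K^{-9}$, take $N=1$ and $t=\varepsilon^{1/3}$ in \eqref{eq:lowR} and \eqref{eq:lowA}.

If $K^{-9}<\varepsilon\le K^{-2}$, put $N_0=(\varepsilon K^9)^{1/7}\in(1,K]$. Take $N=\max\{1,\lfloor N_0/2\rfloor\}$ and $t=(N/K)^3$. Then $N_0/4\le N\le N_0$, and so
\[
\frac{t^3}{N^2}=\frac{N^7}{K^9}\le\varepsilon,\qquad\frac{t^2}{N^2}=\frac{N^4}{K^6}\ge4^{-4}\varepsilon^{4/7}K^{-6/7}.
\]

If $\varepsilon>K^{-2}$, then $K\ge2$. Take two atoms of mass $1/2$ with $\eta=\frac\ell2(1\pm\sqrt\varepsilon)$, and let $f$ be the log-odds of $\ell/2$ on both. Then $R_{\log}(f)\le\ell\varepsilon$. The optimal classifier separates the atoms, and no function of $f$ does. By \eqref{eq:bregman} and \eqref{eq:quant}, the regret is at least $\ell^2\varepsilon/4$. \qed

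\section{Generalization beyond unregularized AMS and logistic loss}
\label{sec:general}

The proof of Lemma~\ref{lem:tuned} does not use the optimality of $h^*$. For any classifier $h'$ with finite positive AMS, the difference $\ams^2(h')-\sup_\theta\ams^2(h_{f,\theta})$ therefore obeys the two bounds of that lemma, with $Z$ and $\rho$ computed from $h'$. In this form the result applies even if no maximizer exists.

For $K=1$, AMS is often regularized by replacing $b$ with $b+b_{\mathrm{reg}}$. This adds $b_{\mathrm{reg}}\,g(u,1)$ to the expected gain at level $u$, whichever classifier is used. Add the same term to $J$, and add $b_{\mathrm{reg}}$ to $m_1$. Then \eqref{eq:key} and \eqref{eq:cost} remain valid. So Lemma~\ref{lem:tuned} and inequality \eqref{eq:new} hold for regularized AMS, with $\rho=s_1(h^*)/(b_1(h^*)+b_{\mathrm{reg}})$.

Finally, Lemma~\ref{lem:fixed} extends to every $\lambda$-strongly proper composite loss \citep{A14}. Such a loss has an increasing link that turns $f$ into a probability estimate $1-z_f$, and its regret $R'$ satisfies $R'\ge\frac\lambda2\E(z-z_f)^2=\lambda\int_0^1G(\tau)\,d\tau$. Choose $\theta^*_j$ through this link, and define $R_j$ without the denominator $\tau(1-\tau)$. Since $\gamma\ge\sigma$, the computation preceding \eqref{eq:transfer} gives
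\[
R_j\ge\frac{\sigma\gamma}{(1+\rho)^2}\,\E\Big[\one_S\int_0^t(\xi-r)_+\,dr\Big].
\]
The margin estimates do not involve the loss. Hence Lemma~\ref{lem:fixed} holds with $\rho R$ replaced by $(1+\rho)^2R'/\lambda$. This covers the squared and exponential losses.

\begin{thebibliography}{99}

\bibitem[Agarwal(2014)]{A14}
S.~Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{Journal of Machine Learning Research}, 15:1653--1674, 2014.

\bibitem[Audibert and Tsybakov(2007)]{AT07}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem[Banerjee et~al.(2005)]{B05}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh. Clustering with Bregman divergences. \emph{Journal of Machine Learning Research}, 6:1705--1749, 2005.

\bibitem[Bartlett et~al.(2006)]{BJM06}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.

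\bibitem[Cowan et~al.(2011)]{C11}
G.~Cowan, K.~Cranmer, E.~Gross, and O.~Vitells. Asymptotic formulae for likelihood-based tests of new physics. \emph{European Physical Journal C}, 71:1554, 2011.

\bibitem[Erdmann et~al.(2026)]{E26}
J.~Erdmann, N.~K. Kasaraguppe, and F.~Mausolf. Learning to bin: differentiable and Bayesian optimization for multi-dimensional discriminants in high-energy physics. arXiv:2601.07756, 2026.

\bibitem[Frongillo and Waggoner(2021)]{FW21}
R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. In \emph{NeurIPS}, 2021. arXiv:2110.14031.

\bibitem[Kartowsky and Tal(2019)]{KT19}
A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal power-law. \emph{IEEE Transactions on Information Theory}, 65(2), 2019.

\bibitem[Kot{\l}owski(2014)]{K14}
W.~Kot{\l}owski. Consistent optimization of AMS by logistic loss minimization. arXiv:1412.2106, 2014. Also in \emph{Proceedings of Machine Learning Research}, 42:99--108, 2015.

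\bibitem[Kot{\l}owski and Dembczy\'nski(2017)]{KD17}
W.~Kot{\l}owski and K.~Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. \emph{Machine Learning}, 106:549--572, 2017. arXiv:1504.07272.

\bibitem[Levrard(2015)]{L15}
C.~Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Annals of Statistics}, 43(2):592--619, 2015.

\bibitem[Mackey and Bryan(2014)]{MB14}
L.~Mackey and J.~Bryan. Weighted classification cascades for optimizing discovery significance in the HiggsML challenge. arXiv:1409.2655, 2014.

\bibitem[Matchev and Shyamsundar(2019)]{MS19}
K.~T. Matchev and P.~Shyamsundar. Optimal event selection and categorization in high energy physics, Part 1: Signal discovery. arXiv:1911.12299, 2019.

\bibitem[Narasimhan et~al.(2015)]{N15}
H.~Narasimhan, H.~G. Ramaswamy, A.~Saha, and S.~Agarwal. Consistent multiclass algorithms for complex performance measures. In \emph{ICML}, 2015.

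\bibitem[Reid and Williamson(2011)]{RW11}
M.~D. Reid and R.~C. Williamson. Information, divergence and risk for binary experiments. \emph{Journal of Machine Learning Research}, 12:731--817, 2011.

\bibitem[Schervish(1989)]{S89}
M.~J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 17(4):1856--1879, 1989.

\bibitem[Telgarsky and Vattani(2010)]{TV10}
M.~Telgarsky and A.~Vattani. Hartigan's method: $k$-means clustering without Voronoi. In \emph{AISTATS}, pages 820--827, 2010.

\bibitem[Yan et~al.(2018)]{Y18}
B.~Yan, O.~Koyejo, K.~Zhong, and P.~Ravikumar. Binary classification with Karmic, threshold-quasi-concave metrics. In \emph{ICML}, 2018.

\end{thebibliography}
\end{document}
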